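\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\paradot}[1]{\par\medskip\noindent\textbf{#1.}}

\title{On the Exact Dominance Condition\\ for Almost Sure Sequence Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ and $\rho$ be probability measures on infinite sequences over a
finite alphabet, with $\rho\ge e^{-b_n}\mu$ on all words of length $n$ for a
nondecreasing sequence $b_n$. Ryabko and Hutter proved that if
$\sum b_n^2/n^2<\infty$, then the time-averaged Kullback--Leibler divergence
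between the two forecasts tends to zero $\mu$-almost surely, and they asked
whether $b_n=o(n)$ is enough. We show that for every sequence $b_n$ the largest
possible upper limit of this average equals
$\inf\{\lambda>0:\sum n^{-1}e^{-\lambda n/b_n}<\infty\}$. This gives a necessary
and sufficient condition on $b_n$. The condition holds for
$b_n=o(n/\log\log n)$ and fails at order $n/\log\log n$, where prediction can
break down even for a fair coin. We also find the worst-case rate of
convergence, in the form of an integral test, and disprove the conjecture that
almost sure prediction in average divergence survives mixing with an arbitrary
measure.
\end{abstract}

\tableofcontents

\section{Introduction}

A source emits letters $x_1,x_2,\dots$ from a finite alphabet according to an
unknown measure $\mu$. A forecaster holds another measure $\rho$, and before
each letter announces its $\rho$-conditional distribution given the past. One
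would like to deduce that these forecasts become accurate from some property of
$\rho$ that is easy to verify.

The classical property of this kind is absolute continuity, which by the
theorem of Blackwell and Dubins \cite{BD} gives convergence in total variation.
It covers Bayesian mixtures of countable classes, such as Solomonoff's
\cite{Sol}, but it fails already for Laplace's predictor and a Bernoulli
source. What that predictor does satisfy, like many universal codes, is an
inequality
\begin{equation}\label{eq:dom}
  \rho(x_1,\dots,x_n)\;\ge\;c_n\,\mu(x_1,\dots,x_n)
  \qquad\text{for all $n$ and all }x_1,\dots,x_n,
\end{equation}
with coefficients $c_n$ that tend to zero slowly. Ryabko and Hutter \cite{RH06}
(see also \cite{RH08}) call this \emph{dominance with decreasing coefficients}.
We write $c_n=e^{-b_n}$ and assume, without loss of generality, that $b_n$ is
nondecreasing. Thus $b_n$ bounds the logarithmic-loss regret of $\rho$ against
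$\mu$.

Let $\bar d_n$ be the Kullback--Leibler (KL) divergence between the true and the
announced distributions, averaged over the first $n$ steps. Theorem~5 of
\cite{RH06} states that $b_n=o(n)$ implies $\E\bar d_n\to0$. The main result of
that paper, Theorem~6, states that $\bar d_n\to0$ almost surely if
\begin{equation}\label{eq:old}
  \sum_n b_n^2/n^2<\infty .
\end{equation}
This requires $b_n=o(\sqrt n)$, and the authors ask whether $b_n=o(n)$ would
do. The later monograph \cite[Ch.~7]{R20} retains their example
$b_n=\sqrt n/\log n$. A summary table in \cite{RH06} displays the weaker
condition $\sum b_n/n^2<\infty$. That condition is sufficient too, by the bound
$\E\bar d_n\le b_n/n$, summation by parts and Kronecker's lemma, but it excludes
$b_n=n/\log n$. We know of no better sufficient condition in the literature,
and of no counterexample with $b_n=o(n)$.

For bounded distances between forecasts more is known. Subexponential decay of
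the likelihood ratio gives convergence of the average absolute distance; see
Lehrer and Smorodinsky \cite{LS} and the inequalities of Vovk
\cite[Thm.~2]{Vovk}. The latter bound cumulative divergences of Hellinger type
by the log-likelihood ratio, with a factor that blows up as the KL divergence is
approached. Frey, Manton and Zhu \cite{FMZ} give high-probability bounds at a
fixed horizon, again for bounded losses. The difficulty with the KL divergence
is that a letter which does not occur can contribute a great deal to it while
hardly affecting the observed likelihood ratio.

\paradot{Which coefficients guarantee prediction}
We answer this question for all sequences of coefficients. Put
\begin{equation}\label{eq:Lambda}
  \Lambda\;=\;\inf\Big\{\lambda>0:\ \sum_{n=1}^\infty\frac1n\,
  e^{-\lambda n/b_n}<\infty\Big\}\;\in\;[0,\infty].
\end{equation}
Every pair of measures satisfying \eqref{eq:dom} has
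$\limsup\bar d_n\le\Lambda$ almost surely, and some pair has equality almost
surely (Theorems~\ref{th:upper} and~\ref{th:lower}). So dominance guarantees
prediction if and only if $\Lambda=0$. If $b_n\sim\theta n/\log\log n$ then
$\Lambda=\theta$. Hence the theorem of Ryabko and Hutter extends to all
$b_n=o(n/\log\log n)$, while their question has a negative answer. We also
compute the worst case for each nondegenerate i.i.d.\ source. It is a positive
multiple of $\Lambda$, so fixing such a source does not change the criterion.

\paradot{How fast is the convergence}
In expectation the cumulative divergence $n\bar d_n$ is at most $b_n$. We show
that if $b_n\to\infty$ then almost surely it is at most
$(1+o(1))\,b_n\log\log b_n$. More precisely, for a nondecreasing function $\psi$
it is eventually at most $b_n\psi(b_n)$, provided that
\[
  \int^\infty\frac{e^{-\psi(u)}}{u\,\log\log\log u}\,du<\infty .
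\]
When $b_n$ has bounded increments, convergence of the integral is also necessary
for such a guarantee (Theorem~\ref{th:test}).

The upper bounds come from replacing the log-likelihood ratio by an increasing
process with the same drift and almost the same upper bound. To this process we
apply an exponential inequality of Freedman's type \cite{Fr} and, for the
integral test, a finer inequality that handles a whole range of values of $b_n$
at once. The lower bounds come from predictors that drastically underestimate
one letter during a block of steps and stop doing so when it appears.

\paradot{Contents}
Section~\ref{sec:def} fixes notation and constructs the increasing process.
Section~\ref{sec:dom} proves the criterion, and Section~\ref{sec:rate} the
integral test. Section~\ref{sec:misc} treats summation with an arbitrary
measure, non-uniform dominance and the absolute distance.
Section~\ref{sec:out} lists some remaining questions.

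\section{Notation and Definitions}\label{sec:def}

The alphabet $\X$ is finite and has at least two letters. We abbreviate
$x_1,\dots,x_n$ to $x_{1:n}$ and $x_{1:n-1}$ to $x_{<n}$. Logarithms are
natural, and $\log^{(j)}$ is the $j$-fold iterated logarithm. We put
$z^+=\max(z,0)$ and $z^-=(-z)^+$. Expectations and almost sure statements refer
to $\mu$, and $\E^n$ is the expectation conditional on $x_{<n}$. A process is
\emph{adapted} if its $n$th term is a function of $x_{1:n}$, and
\emph{predictable} if that term is a function of $x_{<n}$. Processes are
considered only on words of positive $\mu$-probability. We use
\[
  L_n=\log\frac{\mu(x_{1:n})}{\rho(x_{1:n})},\qquad l_n=L_n-L_{n-1},\qquad
  d_n=\E^nl_n=\sum_{a\in\X}\mu(a|x_{<n})\log\frac{\mu(a|x_{<n})}{\rho(a|x_{<n})},
\]
with $L_0=0$. Thus $d_n=d_n(\mu,\rho)\ge0$ is the KL divergence at step $n$. Its
sum and its average are $D_n=\sum_{t\le n}d_t$ and $\bar d_n=D_n/n$. As in
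\cite{RH06}, $\rho$ \emph{predicts $\mu$ in average KL divergence} if
$\bar d_n\to0$ a.s. The absolute distance is
$a_n=\sum_a|\mu(a|x_{<n})-\rho(a|x_{<n})|$, and $\bar a_n$ is its time average.

Suppose that \eqref{eq:dom} holds with arbitrary $c_n\in(0,1]$. Summing the
inequality for length $m\ge n$ over the last $m-n$ letters shows that $c_n$ may
be replaced by $c_m$. Therefore \eqref{eq:dom} is equivalent to the same
condition with coefficients $e^{-b_n}$, where
\begin{equation}\label{eq:b}
  b_n=\inf_{m\ge n}\log c_m^{-1}.
\end{equation}
From now on $b_n$ is a nonnegative nondecreasing sequence. In
\eqref{eq:Lambda}, terms with $b_n=0$ are zero and $\inf\emptyset=\infty$.

\begin{definition}[Dominance and pathwise dominance]\label{def:dom}
The measure $\rho$ \emph{dominates} $\mu$ with exponents $b_n$ if
\eqref{eq:dom} holds with $c_n=e^{-b_n}$. It dominates $\mu$ \emph{pathwise}
with these exponents if for $\mu$-almost every sequence $x$ there is
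$C_0=C_0(x)\in[0,\infty)$ such that
\[
  \rho(x_{<n}a)\ge e^{-b_n-C_0}\mu(x_{<n}a)
  \qquad\text{for all $n$ and all }a\in\X .
\]
\end{definition}

Our upper bounds need only the second, weaker property, and the examples that
match them have the first. Under either property $\rho$ is positive on words of
positive $\mu$-probability, so $L_n$ and $d_n$ are finite. We use repeatedly that
a nonnegative supermartingale $Y_n$ satisfies Ville's inequality
$\mu(\sup_nY_n\ge z)\le\E Y_0/z$, and so is a.s.\ bounded.

\begin{definition}[Admissible triple]
Processes $(A,B,D)$ form an \emph{admissible triple} if $A$ is adapted and
nondecreasing with $A_0=0$, $B$ is predictable and nondecreasing with
$A_n\le B_n$ for $n\ge1$, and $D_n=\sum_{t\le n}\E^t(A_t-A_{t-1})$. For any such
triple we write $\alpha_n=A_n-A_{n-1}$ and $d_n=D_n-D_{n-1}$.
\end{definition}

The cumulative divergence can be made part of such a triple at a cost of lower
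order.

\begin{lemma}[Increasing version of the log-likelihood ratio]\label{lem:mono}
Let $\rho$ dominate $\mu$ pathwise with exponents $b_n$, and let $D_n$ be the
cumulative KL divergence. Then there are an admissible triple $(A,B,D)$ and an
a.s.\ finite random variable $C$ such that
\begin{equation}\label{eq:B}
  b_n\;\le\;B_n\;\le\;b_n+C\,(1+D_{n-1})^{2/3}\qquad\text{for all }n\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_n=(1-e^{-l_n})^+$, so that $0\le v_n\le l_n^+$. Since
$\E^ne^{-l_n}\le1$, we have
\[
  \E^nl_n^-\;\le\;\E^n(e^{-l_n}-1)^+\;\le\;\E^nv_n .
\]
Choose a predictable $\theta_n\in[0,1]$ with $\E^nl_n^-=\theta_n\E^nv_n$, and set
\[
  \xi_n=l_n^--\theta_nv_n,\qquad M_n=\sum_{t\le n}\xi_t,\qquad A_n=L_n+M_n .
\]
Then $\E^n\xi_n=0$. The increment $\alpha_n=l_n^+-\theta_nv_n$ lies in
$[0,l_n^+]$ and satisfies $\E^n\alpha_n=d_n$.

Let $b_n^*$ be the maximum of $b_n$ and of all the numbers
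$\log\big(\mu(x_{<t}a)/\rho(x_{<t}a)\big)$ with $t\le n$ and $\mu(x_{<t}a)>0$.
This process is predictable and nondecreasing, and $b_n\le b_n^*\le b_n+C_0$.
Moreover,
\[
  A_n\;\le\;A_{n-1}+l_n^+\;=\;M_{n-1}+\max(L_{n-1},L_n)\;\le\;M_{n-1}+b_n^* .
\]
Hence $B_n=b_n^*+\max_{0\le t<n}M_t$ completes an admissible triple, and
$B_n\ge b_n$.

It remains to bound $M_n$ from above. For $0<\eta\le1$ we claim that
\begin{equation}\label{eq:xi}
  e^{\eta\xi_n}-1-\eta\xi_n\;\le\;\eta^2\,(e^{-l_n}-1+l_n).
\end{equation}
If $l_n\le0$, then $\xi_n=-l_n\ge0$, and the claim follows by comparing power
series. If $l_n>0$, then $-v_n\le\xi_n\le0$, so the left side is at most
$\eta^2v_n^2/2$, whereas $e^{-l_n}-1+l_n=-v_n-\log(1-v_n)\ge v_n^2/2$.

Taking $\E^n$ in \eqref{eq:xi} gives $\E^ne^{\eta\xi_n}\le1+\eta^2d_n$. Thus
$\exp(\eta M_n-\eta^2D_n)$ is a supermartingale. Following the method of
mixtures \cite{Rob}, consider the nonnegative supermartingale
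$\sum_{j\ge0}2^{-j}\exp(2^{-j}M_n-4^{-j}D_n)$. Its supremum $W$ over $n\ge 0$ is
a.s.\ finite, and for all $n$ and $j$
\[
  M_n\;\le\;2^{-j}D_n+2^j\log(2^jW)\;\le\;2^{-j}D_n+4^jW .
\]
Choosing $j$ with $2^j\le(1+D_n)^{1/3}<2^{j+1}$ yields
$M_n\le(2+W)(1+D_n)^{2/3}$. Since $D$ is nondecreasing, \eqref{eq:B} holds with
$C=C_0+2+W$.
\end{proof}

\section{Dominance and Prediction in Average KL Divergence}\label{sec:dom}

To treat general and i.i.d.\ sources together, say that $\mu$ has \emph{floor}
$p\in[0,1)$ if every nonzero conditional probability $\mu(a|x_{<n})$ is at least
$p$. Every measure has floor $0$. Define
\[
  \kappa(p)=\frac{p}{-\log(1-p)}\quad(0<p<1),\qquad\kappa(0)=1 .
\]
We begin with a tail bound. For $p=0$ its proof is the exponential
supermartingale argument of Freedman \cite{Fr}.

\begin{lemma}[Exponential bound]\label{lem:exp}
Let $\mu$ have floor $p$ and let $\gamma>0$. Put
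$h=-p^{-1}\log\big(1-p(1-e^{-\gamma})\big)$ if $p>0$, and $h=1-e^{-\gamma}$ if
$p=0$. Then for every admissible triple and all $\beta,u>0$,
\[
  \mu(\exists n:\ B_n\le\beta,\ D_n\ge u)\;\le\;\exp(\gamma-hu/\beta).
\]
\end{lemma}

\begin{proof}
Every function $z:\X\to[0,1]$ satisfies
\[
  \log\E^ne^{-\gamma z(x_n)}+h\,\E^nz(x_n)\;\le\;0 .
\]
Indeed, the left side is convex in $z$, so it suffices to consider functions with
values in $\{0,1\}$. For these it equals $\log(1-q(1-e^{-\gamma}))+hq$ with
$q\in\{0\}\cup[p,1]$. This is nonpositive because
$-q^{-1}\log(1-q(1-e^{-\gamma}))$ increases in $q$.

The event $\{B_t\le\beta\}$ is determined by $x_{<t}$, and on it
$\alpha_t/\beta\in[0,1]$. Therefore
\[
  Y_n=\exp\Big(\beta^{-1}\sum_{t\le n}\one\{B_t\le\beta\}(hd_t-\gamma\alpha_t)\Big)
\]
is a supermartingale with $Y_0=1$. If $B_n\le\beta$ and $D_n\ge u$, then
$Y_n\ge\exp(hu/\beta-\gamma)$. Ville's inequality completes the proof.
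\end{proof}

\begin{theorem}[\boldmath $\limsup\bar d\le\Lambda$]\label{th:upper}
If $\rho$ dominates $\mu$ pathwise with exponents $b_n$, then
$\limsup_n\bar d_n\le\Lambda$ a.s. If $\mu$ has floor $p$, the bound improves to
$\kappa(p)\Lambda$.
\end{theorem}

\begin{proof}
The first statement is the case $p=0$ of the second. Assume $\Lambda<\infty$.
Fix $\lambda>\Lambda$, $q>1$ and $\gamma>0$, take $h$ from Lemma~\ref{lem:exp},
and let $n_k=\lceil q^k\rceil$. For $n_k\le n<n_{k+1}$ we have
$n/b_n\le n_{k+1}/b_{n_k}$, and the sum of $1/n$ over this range tends to
$\log q$. The convergence of the series in \eqref{eq:Lambda} therefore implies
\[
  \sum_k\exp(-\lambda n_{k+1}/b_{n_k})<\infty .
\]
Put $u_k=q\lambda n_{k+1}/h$ and $\beta_k=\max(qb_{n_k},\,n_k^{3/4})$. Then
\[
  hu_k/\beta_k\;\ge\;\min\big(\lambda n_{k+1}/b_{n_k},\ \lambda n_k^{1/4}\big),
\]
so $\sum_k\exp(-hu_k/\beta_k)<\infty$. Apply Lemma~\ref{lem:exp} to the triple of
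Lemma~\ref{lem:mono}. By the Borel--Cantelli lemma, almost surely for all large
$k$ there is no $n$ with $B_n\le\beta_k$ and $D_n\ge u_k$.

Suppose that $D_{n_k}\ge u_k$, and let $n\le n_k$ be the first index with
$D_n\ge u_k$. Since $u_k=O(n_k)$, inequality \eqref{eq:B} gives
\[
  B_n\;\le\;b_{n_k}+C(1+u_k)^{2/3}\;\le\;\beta_k/q+o(\beta_k).
\]
For large $k$ this is at most $\beta_k$, which has just been excluded. So almost
surely $D_{n_k}<u_k$ for all large $k$. For $n_{k-1}<n\le n_k$ we then have
$\bar d_n\le u_k/n_{k-1}$, and hence $\limsup\bar d_n\le q^3\lambda/h$. Let
$q\downarrow1$, $\lambda\downarrow\Lambda$ and $\gamma\to\infty$ along sequences.
Then $1/h\to\kappa(p)$, and the theorem follows.
\end{proof}

We turn to negative results. In the following construction the divergence grows
at every step of a block as long as a certain letter is absent, whereas the
likelihood ratio $\rho/\mu$ can drop only once in the block.

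\begin{lemma}[Blocks]\label{lem:block}
Let $I_k=\{t_k,\dots,t_k+m_k-1\}$, $k\ge1$, be disjoint intervals listed in
increasing order, and let $s_k\ge0$ satisfy $s_1+\dots+s_k\le b_{t_k}$ for all
$k$. Let $\mu$ be a product measure under which a fixed letter, denoted $1$, has
probability $p_k\in(0,1)$ at every time in $I_k$. If
$\sum_k(1-p_k)^{m_k}=\infty$, then some $\rho$ dominates $\mu$ with exponents
$b_n$ and a.s.\ satisfies
\[
  D_{t_k+m_k-1}\;\ge\;m_kp_k(s_k-1)\qquad\text{for infinitely many }k .
\]
\end{lemma}

\begin{proof}
Call a time $t\in I_k$ \emph{active} if the letter $1$ has not occurred at an
earlier time in $I_k$. At an active time, let $\rho$ give this letter the
conditional probability $p_ke^{-s_k}$, and let it multiply the
$\mu$-probabilities of the other letters by $(1-p_ke^{-s_k})/(1-p_k)\ge1$. At all
other times let $\rho$ use the same probabilities as $\mu$.

Along any word, $l_t$ is positive at most once in $I_k$, and then it equals
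$s_k$. Outside the blocks $l_t=0$. Thus $L_n\le\sum_{k:\,t_k\le n}s_k\le b_n$,
which is the required dominance. At an active time $t\in I_k$,
\[
  d_t=p_ks_k+(1-p_k)\log\frac{1-p_k}{1-p_ke^{-s_k}}
  \;\ge\;p_ks_k+(1-p_k)\log(1-p_k)\;\ge\;p_k(s_k-1).
\]
The events that $I_k$ contains no letter $1$ are independent and have
probabilities $(1-p_k)^{m_k}$. By the second Borel--Cantelli lemma infinitely
many of them occur a.s. On the $k$th event all $m_k$ times in $I_k$ are active.
\end{proof}

Each block should use almost all of the allowance $b_{t_k}$, so the values of
$b_n$ at consecutive blocks must be far apart. Suitable starting times exist
however irregular the sequence is.

\begin{lemma}[Separated times]\label{lem:sep}
Let $0<\lambda<\Lambda$ and $K\ge2$. Then $b_n\to\infty$, and there are times
$t_1<t_2<\dots$ such that
\[
  t_{i+1}\ge2t_i,\qquad b_{t_{i+1}}\ge Kb_{t_i},\qquad
  \sum_i\exp(-\lambda t_i/b_{t_i})=\infty .
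\]
\end{lemma}

\begin{proof}
A bounded sequence has $\Lambda=0$, so $b_n\to\infty$. Put $r_n=n/b_n$. If $r_n$
has a bounded subsequence, a sufficiently sparse part of that subsequence will
do. Otherwise $r_n\to\infty$, and we consider only $n\ge n_0$, where $n_0$ is so
large that $1\le b_n\le n$ for all these $n$.

Call $n$ and $t$ \emph{close} if $t/2<n<2t$ or $b_t/K<b_n<Kb_t$. Go through the
integers $n\ge n_0$ in order of nondecreasing $r_n$, and keep $n$ unless it is
close to an integer already kept. No two kept integers are close, and every $n$
is close to some kept $t$, possibly itself, with $r_t\le r_n$. Choose $\delta>0$
with $\lambda+\delta<\Lambda$. Then
\[
  \infty=\sum_{n\ge n_0}\frac{e^{-(\lambda+\delta)r_n}}n
  \;\le\;\sum_{t\text{ kept}}e^{-\lambda r_t}
  \sum_{n\text{ close to }t}\frac{e^{-\delta r_n}}n .
\]
In the inner sum, the terms with $t/2<n<2t$ contribute at most $4$. The others
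satisfy $n\ge b_n>b_t/K$ and $r_n>n/(Kb_t)$, so they contribute at most
\[
  \frac K{b_t}\sum_{n\ge1}e^{-\delta n/(Kb_t)}\;\le\;\frac{K^2}\delta .
\]
Hence $\sum_{t\text{ kept}}e^{-\lambda r_t}=\infty$. The kept integers, in
increasing order, are the required times.
\end{proof}

\begin{theorem}[\boldmath $\limsup\bar d=\Lambda$ is attained]\label{th:lower}
Let $b_n$ be any nonnegative nondecreasing sequence.
\begin{itemize}
\item[(i)] There are a product measure $\mu$ and a measure $\rho$ dominating it
with exponents $b_n$ such that $\limsup\bar d_n=\Lambda$ a.s.
\item[(ii)] Let $\mu$ be any i.i.d.\ measure whose smallest nonzero letter
probability is $p<1$. There is a measure $\rho$ dominating it with exponents
$b_n$ such that $\limsup\bar d_n=\kappa(p)\Lambda$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:upper} only the lower bounds are needed. If $\Lambda=0$, take
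$\rho=\mu$. Otherwise choose $0<\lambda_j<\Lambda$ with $\lambda_j\to\Lambda$,
and let $\eps_j=1/(j+2)$ for $j\ge1$. In case (i) put $\pi_j=1/(j+1)$. In case
(ii) put $\pi_j=p$, and let $1$ denote a letter of probability $p$. We build the
blocks of Lemma~\ref{lem:block} in stages, with finitely many blocks in each. In
the blocks of stage $j$ the letter $1$ has probability $\pi_j$. In case (i),
$\mu$ will be any product measure with this property.

Consider stage $j$, omit the index $j$, and write $\ell=-\log(1-\pi)$. Take the
times given by Lemma~\ref{lem:sep} for $\lambda$ and $K=1/\eps$. Discard finitely
many of them, so that each remaining time $t$ comes after the blocks of all
earlier stages and satisfies
\[
  \eps b_t\;\ge\;\max(1,\ \lambda/\ell,\ s^*),
\]
where $s^*$ is the sum of the numbers $s_k$ used in earlier stages. From the
remaining times retain a finite set over which
$(1-\pi)\sum_te^{-\lambda t/b_t}\ge1$. At each retained time $t$ start a block
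with
\[
  s=(1-\eps)b_t,\qquad m=\Big\lceil\frac{\lambda t}{\ell\,b_t}\Big\rceil .
\]

We check the hypotheses of Lemma~\ref{lem:block}. Since $m-1\le\eps t$, the block
ends before time $2t$, so the blocks are disjoint. The numbers $s_k$ of the
blocks preceding $t$ sum to at most $\eps b_t$. For the first block of the stage
this was arranged directly. For a later block the sum is, by induction, at most
$b_{t'}\le\eps b_t$, where $t'$ is the previous retained time. After adding $s$
the total is thus at most $b_t$. Finally,
$(1-\pi)^m\ge(1-\pi)e^{-\lambda t/b_t}$, so every stage contributes at least $1$
to the series in Lemma~\ref{lem:block}.

That lemma now gives a dominating $\rho$ for which, almost surely, infinitely
many blocks satisfy
\[
  \bar d_{t+m-1}\;\ge\;\frac{m\pi(s-1)}{(1+\eps)t}
  \;\ge\;\kappa(\pi)\,\lambda\,\frac{1-2\eps}{1+\eps}.
\]
These blocks belong to arbitrarily late stages. As $j\to\infty$, the right side
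tends to $\Lambda$ in case (i) and to $\kappa(p)\Lambda$ in case (ii).
\end{proof}

Since $\kappa(p)>0$, the two theorems give the criterion.

\begin{corollary}[\boldmath Criterion for $\bar d\to0$]\label{cor:crit}
Let $c_n\in(0,1]$ be arbitrary and define $b_n$ by \eqref{eq:b}. The following
are equivalent.
\begin{itemize}
\item[(i)] For every $\mu$, every $\rho$ satisfying \eqref{eq:dom} predicts $\mu$
in average KL divergence.
\item[(ii)] For the uniform i.i.d.\ measure $\mu$, every $\rho$ satisfying
\eqref{eq:dom} predicts $\mu$ in average KL divergence.
\item[(iii)] $\sum_nn^{-1}e^{-\eps n/b_n}<\infty$ for every $\eps>0$.
\end{itemize}
\end{corollary}

Both \eqref{eq:old} and $\sum b_n/n^2<\infty$ imply (iii), because
$e^{-z}\le\min(2/z^2,1/z)$ for $z>0$. Comparison with the series
$\sum n^{-1}(\log n)^{-\theta}$ shows that
\[
  \liminf_n\frac{b_n\log\log n}n\;\le\;\Lambda\;\le\;
  \limsup_n\frac{b_n\log\log n}n .
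\]
For example, exponents $b_n\sim n/\log n$ guarantee prediction. For
$b_n\sim n/\log\log n$ the worst upper limit of $\bar d_n$ is $1$ in general and
$1/(2\log2)$ for a fair coin. For $b_n\sim n/\sqrt{\log\log n}$ it is infinite,
although $\E\bar d_n\to0$.

The series cannot be replaced by the simpler condition $b_n=o(n/\log\log n)$. To
see this, take integers with $N_1=1$ and $N_{k+1}\ge2N_k$, and let
$b_n=N_k/\sqrt k$ for $N_k\le n<N_{k+1}$. The $k$th range contributes at most
$(1+1/\eps)e^{-\eps\sqrt k}$ to the series in (iii). So $\Lambda=0$, however fast
$N_k$ grows.

The table records which conditions on the exponents guarantee which kind of
convergence. The boxed entries are proved above. The entry for $\bar a_n$ in the
first row is the known fact recalled in Section~\ref{sec:misc}. The others follow
from these and from \cite{RH06}. Here we use that $\Lambda<\infty$ forces
$b_n=o(n)$, since the terms of \eqref{eq:Lambda} with indices $n,\dots,2n-1$ sum
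to at least $\frac12e^{-2\lambda n/b_n}$.

\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
 & $\E\bar d_n$ & $\bar d_n$ & $d_n$ & $\E\bar a_n$ & $\bar a_n$ & $a_n$\\\hline
 $b_n=o(n)$ & $+$ & $\boxed{-}$ & $-$ & $+$ & $+$ & $-$\\\hline
 $\Lambda=0$ & $+$ & $\boxed{+}$ & $-$ & $+$ & $+$ & $-$\\\hline
 $b_n=O(1)$ & $+$ & $+$ & $+$ & $+$ & $+$ & $+$\\\hline
\end{tabular}
\end{center}

\section{Rate of Convergence under Dominance}\label{sec:rate}

We now compare $D_n$ with $b_n$ rather than with $n$. For a nondecreasing
function $\psi:[16,\infty)\to[1,\infty)$ put
\[
  J(\psi)=\int_{16}^\infty\frac{e^{-\psi(u)}}{u\log^{(3)}u}\,du .
\]
Lemma~\ref{lem:exp} treats one value of $\beta$ at a time, and a union bound over
these values is too crude for an exact test. The next lemma bounds the
probability that $D_n/B_n$ exceeds $y+1$ by a constant times $e^{-y}$,
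simultaneously over a range in which $B_n$ grows by the factor $\sqrt y$. The
proof uses a potential function, in the manner of Dubins and Savage \cite{DS}.
The potential is suggested by Lemma~\ref{lem:block}, where an allowance $s$
produces divergence $r$ with probability about $e^{-r/s}$.

\begin{lemma}[Uniform bound over a range of scales]\label{lem:window}
There is an absolute constant $y_0$ such that for every admissible triple, every
$\beta>0$ and every $y\ge y_0$,
\[
  \mu\big(\exists n:\ \beta\le B_n\le\beta\sqrt y,\ \ D_n>(y+1)B_n\big)
  \;\le\;25\,e^{-y}.
\]
\end{lemma}

\begin{proof}
Multiply $\alpha_n$ and $d_n$ by $\beta^{-1}\one\{B_n\le\beta\sqrt y\}$, and
replace $B_n$ by $\min(\sqrt y,\max(1,B_n/\beta))$. The new triple is admissible,
and on the event in question it satisfies $D_n>(y+1)B_n$ for some $n$. So we may
assume that $1\le B_n\le\sqrt y$ for all $n\ge1$. Put $G_0=1$ and
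\[
  G_n=(1+1/y)B_n,\qquad S_n=G_n-A_{n-1},\qquad R_n=yG_n-D_{n-1}\qquad(n\ge1).
\]
These processes are predictable, and $S_n\ge\alpha_n+1/y$. In particular
$\delta_n=d_n/S_n\in[0,1)$. Let
\[
  \tau=\inf\{n\ge1:\ R_n-d_n<S_n\}.
\]
The event $\{n<\tau\}$ is determined by $x_{<n}$. If $D_n>(y+1)B_n=yG_n$, then
$R_n-d_n<0$ and so $\tau\le n$. It is therefore enough to bound
$\mu(\tau<\infty)$.

\emph{The potential.} For $s>0$ and real $r$ let $F(s,r)=(e^{-r/s}-e^{-y})^+$. We
need two properties:
\begin{align}
  F(s+\Delta,\,r+y\Delta)&\le F(s,r)&&\text{if }\Delta\ge0,\label{eq:F1}\\
  F((1-\theta)s,\,r)&\le(1-\theta)F(s,r)&&\text{if }r\ge s,\ 0\le\theta<1.
  \label{eq:F2}
\end{align}
The first holds because $(r+y\Delta)/(s+\Delta)$ lies between $r/s$ and $y$. The
second follows from
\[
  e^{-r/((1-\theta)s)}\le e^{-r/s}e^{-\theta/(1-\theta)}\le(1-\theta)e^{-r/s}.
\]
Set $Z_n=F(G_n-A_n,\,yG_n-D_n)$. Then $Z_0=0$, and \eqref{eq:F1} with
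$\Delta=G_n-G_{n-1}$ gives
\begin{equation}\label{eq:FZ}
  F(S_n,R_n)\le Z_{n-1}.
\end{equation}
On $\{n<\tau\}$ apply \eqref{eq:F2} to $Z_n=F(S_n-\alpha_n,R_n-d_n)$, with
$\theta=\alpha_n/S_n$. Using also $(1-\delta_n)e^{\delta_n}\le1$ and
\eqref{eq:FZ}, we obtain
\[
  \E^nZ_n\le(1-\delta_n)F(S_n,R_n-d_n)
  \le\big(e^{-R_n/S_n}-(1-\delta_n)e^{-y}\big)^+
  \le Z_{n-1}+\delta_ne^{-y}.
\]
Moreover, $F(S_n,R_n-d_n)=0$ unless $R_n-d_n<yS_n$, that is, unless
$D_n>yA_{n-1}$. The term $\delta_ne^{-y}$ is thus needed only in that case.
Summing over $n$, we find that for every $N$
\begin{equation}\label{eq:EZ}
  \E Z_{\min(N,\tau-1)}\le e^{-y}\,\E T,\qquad\text{where}\quad
  T=\sum_{n\ge1}\one\{D_n>yA_{n-1}\}\frac{\alpha_n}{S_n}.
\end{equation}
Here $d_n$ has been replaced by $\alpha_n$ under the expectation, which is
allowed because the other factors are predictable.

\emph{The error term.} If $A_{n-1}\le\frac12$ then $S_n\ge\frac12$. So the terms
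of $T$ with $A_n\le\frac12$ sum to at most $1$. There is at most one term with
$A_{n-1}\le\frac12<A_n$, and it is at most $1$. The terms with $A_{n-1}>\frac12$
all vanish unless $D_n>y/2$ for some $n$, and they sum to at most
$y\sup_nA_n\le y^{3/2}$. Lemma~\ref{lem:exp} with $p=0$, $\gamma=1$,
$\beta=\sqrt y$ and $u=y/2$ now gives
\[
  \E T\;\le\;2+y^{3/2}e^{1-\sqrt y/4}\;\le\;3
\]
for all sufficiently large $y$.

\emph{Conclusion.} If $\tau<\infty$, then $R_\tau<S_\tau+d_\tau\le2S_\tau$, so
$Z_{\tau-1}\ge e^{-2}-e^{-y}$ by \eqref{eq:FZ}. Since $Z_n\ge0$, letting
$N\to\infty$ in \eqref{eq:EZ} yields
$\mu(\tau<\infty)\le3e^{-y}/(e^{-2}-e^{-y})$. This is at most $25e^{-y}$ for large
$y$.
\end{proof}

\begin{theorem}[\boldmath Integral test for $D_n$]\label{th:test}
Let $b_n\to\infty$, and let $\psi:[16,\infty)\to[1,\infty)$ be nondecreasing.
\begin{itemize}
\item[(i)] If $J(\psi)<\infty$ and $\rho$ dominates $\mu$ pathwise with exponents
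$b_n$, then a.s.\ $D_n\le b_n\psi(b_n)$ for all large $n$.
\item[(ii)] If $J(\psi)=\infty$ and $\sup_n(b_{n+1}-b_n)<\infty$, then there are a
product measure $\mu$ and a measure $\rho$ dominating it with exponents $b_n$
such that a.s.\ $D_n>b_n\psi(b_n)$ for infinitely many $n$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\sigma>0$ define a grid by $u_0=16$ and $u_{k+1}=u_kw_k^\sigma$, where
$w_k=\log\log u_k$. As $w_0>1$, we have $u_k\to\infty$ and $w_{k+1}/w_k\to1$. The
integral of $1/(u\log^{(3)}u)$ over $[u_k,u_{k+1}]$ therefore tends to $\sigma$.
By the monotonicity of $\psi$,
\begin{equation}\label{eq:grid}
  J(\psi)<\infty\iff\sum_ke^{-\psi(u_k)}<\infty .
\end{equation}
Note also that $J(2\log\log)<\infty$.

(i) Replacing $\psi$ by $\min(\psi,2\log\log)$ keeps $J$ finite and strengthens
the claim, so assume $\psi(u)\le2\log\log u$. The inequality
$J(\psi)\ge e^{-\psi(u)}\log(u/16)/\log^{(3)}u$ shows that
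$\psi(u)\ge\frac12\log\log u$ for large $u$. Take $\sigma=1/5$ and
$y_k=\psi(u_k)-2$. Since $u_{k+2}/u_k\sim w_k^{2/5}$, for large $k$ we have
$y_k\ge y_0$ and $u_{k+2}\le u_k\sqrt{y_k}$. Apply Lemma~\ref{lem:window}, with
$\beta=u_k$ and $y=y_k$, to the triple of Lemma~\ref{lem:mono}. By
\eqref{eq:grid} and the Borel--Cantelli lemma, almost surely for all large $k$
and all $n$,
\begin{equation}\label{eq:win}
  u_k\le B_n\le u_{k+2}\quad\Longrightarrow\quad D_n\le(\psi(u_k)-1)B_n .
\end{equation}
Because $B_n\ge b_n\to\infty$, this gives $D_n\le2B_n\log\log B_n$ for large $n$.
Inserting this bound in \eqref{eq:B}, we get $B_n-b_n=O(B_n^{3/4})$, and hence
$B_n=b_n+O(b_n^{3/4})$.

For large $n$ choose $k$ with $u_k\le b_n<u_{k+1}$. Then $u_k\le B_n\le u_{k+2}$,
since $u_{k+2}/u_{k+1}\to\infty$. By \eqref{eq:win},
\[
  D_n\;\le\;(\psi(b_n)-1)\big(b_n+O(b_n^{3/4})\big)\;\le\;b_n\psi(b_n)
\]
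for large $n$, where the last step uses $\psi(b_n)b_n^{3/4}=o(b_n)$.

(ii) Take $\sigma=1$ and now put $y_k=\psi(u_{k+1})$. By \eqref{eq:grid} we have
$\sum e^{-y_k}=\infty$ and $\sum e^{-2w_k}<\infty$. So $\sum e^{-y_k}$ still
diverges when restricted to the indices with $y_k\le2w_k$. Let $t_k$ be the first
$n$ with $b_n\ge u_k$. For each sufficiently large index with $y_k\le2w_k$, start
a block at $t_k$ with
\[
  s_k=u_k-u_{k-1},\qquad p_k=1/w_k,\qquad
  m_k=\lceil(y_k+6)w_k\rceil=O(w_k^2).
\]
Let $n_k=t_k+m_k-1$ be its last time. Since $b_n$ has bounded increments,
\begin{equation}\label{eq:end}
  u_k\;\le\;b_{n_k}\;\le\;u_k+O(w_k^2)\;<\;u_{k+1}.
\end{equation}
Hence $n_k<t_{k+1}$, and the blocks are disjoint. The numbers $s_j$ with $j\le k$
sum to at most $u_k\le b_{t_k}$. For large $k$ we have $p_k\le\frac12$,
$m_kp_k\le y_k+7$ and $m_kp_k^2\le3$, so
\[
  (1-p_k)^{m_k}\;\ge\;e^{-m_k(p_k+p_k^2)}\;\ge\;e^{-y_k-10}.
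\]
Thus Lemma~\ref{lem:block} applies to any product measure with the prescribed
probabilities $p_k$. For large $k$ we also have
$s_k-1=u_k(1-1/w_{k-1})-1\ge u_k(1-2/w_k)$. Using $y_k\le2w_k$, we conclude that
almost surely, for infinitely many $k$,
\[
  D_{n_k}\;\ge\;(y_k+6)(1-2/w_k)\,u_k\;\ge\;(y_k+1)u_k .
\]
On the other hand, \eqref{eq:end} gives
$b_{n_k}\psi(b_{n_k})\le y_ku_k+O(w_k^3)<(y_k+1)u_k$ for large $k$.
\end{proof}

The choices $\psi=(1+\eps)\log\log$ and $\psi=\log\log$ give a law of the
iterated logarithm.

\begin{corollary}[Iterated logarithm]
If $\rho$ dominates $\mu$ pathwise with exponents $b_n\to\infty$, then
\[
  \limsup_{n\to\infty}\frac{n\,\bar d_n}{b_n\log\log b_n}\;\le\;1\qquad\text{a.s.}
\]
If $b_n$ has bounded increments, equality holds a.s.\ for some pair in which
$\rho$ dominates $\mu$ with these exponents.
\end{corollary}

For polynomial coefficients $c_n=n^{-r}$ with $r>0$, the corollary reads
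\[
  \bar d_n\le(r+o(1))\,\frac{\log n\,\log^{(3)}n}{n}\qquad\text{a.s.},
\]
and dominance alone implies no smaller constant. The test also decides the
lower-order terms. If for large $u$
\[
  \psi(u)=\log^{(2)}u+\log^{(3)}u+\theta\log^{(5)}u ,
\]
then $J(\psi)$ is finite exactly when $\theta>1$. No term $\log^{(4)}u$ is
needed, because of the factor $\log^{(3)}u$ in the integral.

\section{Miscellaneous}\label{sec:misc}

\paradot{Summation with an arbitrary measure}
Conjecture~13 of \cite{RH06} asserts that if $\rho$ predicts $\mu$ in average KL
divergence, then so does $\rho'=\frac12(\rho+\chi)$ for every measure $\chi$.
Passing from $\rho$ to $\rho'$ preserves pathwise dominance with the same
exponents. So by Theorem~\ref{th:upper} the assertion holds for every $\rho$ that
dominates $\mu$ with $\Lambda=0$. In general it is false. As in
\cite[Prop.~10]{RH06}, we let the added measure outweigh $\rho$ on the observed
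data, so that the sum inherits its errors.

\begin{proposition}[\boldmath $\bar d\not\to0$ after summation]
Let $\mu$ be the fair coin measure on $\{0,1\}^\infty$. There are measures $\rho$
and $\chi$ such that $d_n(\mu,\rho)\to0$ on every sequence, but
$\limsup\bar d_n(\mu,\frac12(\rho+\chi))=\infty$ a.s.
\end{proposition}

\begin{proof}
Put $g_n=\log\log(n+15)$ and $b_n=n/\sqrt{g_n}$. This sequence is increasing and
has $\Lambda=\infty$. By Theorem~\ref{th:lower}(ii), some $\chi$ dominates $\mu$
with exponents $b_n$ and has $\limsup\bar d_n(\mu,\chi)=\infty$ a.s.

Let $\rho$ be the product measure with $\rho(x_n=1)=\frac12(1+\eps_n)$, where
$\eps_n=\frac12g_n^{-1/8}$. Then $d_n(\mu,\rho)=-\frac12\log(1-\eps_n^2)$, which
tends to zero and is at least $\eps_n^2/2$. The increments of
$L_n=\log(\mu(x_{1:n})/\rho(x_{1:n}))$ are independent and uniformly bounded. By
Hoeffding's inequality and the Borel--Cantelli lemma, almost surely
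\[
  L_n\;\ge\;\tfrac18\,n\,g_n^{-1/4}-O(n^{2/3}).
\]
Consequently, for both letters $a$,
\[
  \frac{\rho(x_{<n}a)}{\chi(x_{<n}a)}\;\le\;\frac{\rho(x_{<n})}{e^{-b_n}2^{-n}}
  \;=\;2e^{b_n-L_{n-1}}\;\to\;0\qquad\text{a.s.}
\]
It follows that $\rho'(a|x_{<n})/\chi(a|x_{<n})\to1$ for both letters. Hence
$d_n(\mu,\rho')-d_n(\mu,\chi)\to0$ a.s., and the same holds for the averages.
\end{proof}

\paradot{Non-uniform dominance}
Ryabko and Hutter suggest that uniformity over all sequences in \eqref{eq:dom}
should not be essential. Our upper bounds confirm this, since they use only the
observed sequence and its one-letter deviations. The deviations cannot be omitted
from Definition~\ref{def:dom}. Take binary product measures with
$\mu(x_n=1)=2^{-n}$ and $\rho(x_n=1)=\exp(-4^n)$. Almost surely only finitely many
ones occur, and $L_n$ converges to a finite limit. Nevertheless $d_n\ge2^n-1$ for
every $n$.

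\paradot{Absolute distance}
For comparison, we recall why no iterated logarithm arises for $\bar a_n$. The
argument is the standard one with Hellinger integrals; compare
\cite[Thm.~2]{Vovk}. By the Cauchy--Schwarz inequality,
\[
  \E^ne^{-l_n/2}=\sum_a\sqrt{\mu(a|x_{<n})\rho(a|x_{<n})}\;\le\;1-a_n^2/8 .
\]
So $\exp(\frac18\sum_{t\le n}a_t^2-\frac12L_n)$ is a nonnegative supermartingale.
Under dominance we get, almost surely,
$n\bar a_n^2\le\sum_{t\le n}a_t^2\le4b_n+O(1)$. Thus $b_n=o(n)$ implies
$\bar a_n\to0$ a.s. By Corollary~\ref{cor:crit}, the two averaged criteria
require different conditions on the coefficients.

\section{Outlook and Conclusion}\label{sec:out}

For every sequence of dominance coefficients we have found the worst almost sure
upper limit of the average KL divergence, both over all sources and for each
nondegenerate i.i.d.\ source. This settles which coefficients guarantee
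prediction. For unbounded exponents with bounded increments, the integral test
also describes which rates of the form $b_n\psi(b_n)/n$ are guaranteed.

Some questions remain. The necessity part of the integral test uses sources in
which a letter becomes increasingly rare, and we have not found the
corresponding test for a fixed i.i.d.\ source. Our criterion also concerns all
predictors with given coefficients, and a particular predictor may do better
than its coefficients guarantee. It would be useful to know for which Bayesian
mixtures over nonparametric classes the factor $\log\log b_n$ actually appears.

\begin{thebibliography}{99}
\bibitem{Fr} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong
law, with the Poisson approximation as a by-product. \emph{Annals of
Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\end{document}
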